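# Exact Bayesian Limits of Structured Multiview CCA for Gaussian Data with Any Fixed Number of Components

Claude

*Autonomous unpublished manuscript*

*Abstract*— Structured generalized canonical correlation analysis (GCCA) uses regularizers to bring prior information into multiview analysis. Experiments indicate that both the prior and additional views help. This work determines how much they can help. We consider Gaussian data with fixed numbers $I$ of views and $K$ of components, and a known nonsingular latent correlation matrix. The covariance and canonical matrix of each view are unknown and follow a known prior, independently across views. We assume that each view alone has a deterministic limiting information curve against noisy labels. We prove that the normalized log-likelihood ratio against independent views converges to the maximum of an explicit functional over the solutions of a fixed-point equation in $I$ matrices of size $K\times K$. The greatest maximizer gives an accuracy bound for every estimator, and the bound is attained given arbitrarily weak side information. In the proportional regime with bounded, convergent spectra, the assumption is verified for ridge and smoothness priors, and for priors with i.i.d. rows, such as group-sparse ones, under rotationally invariant covariances. An example shows that one-component curves cannot determine the answer when $K\ge2$.

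*Index Terms*— Canonical correlation analysis, multiview CCA, structured priors, group sparsity, Bayes-optimal estimation

## I. INTRODUCTION

Canonical correlation analysis (CCA) extracts the structure shared by different views of the same entities. Kanatsoulis, Fu, Sidiropoulos and Hong [1] proposed a scalable algorithm for its sum-of-correlations (SUMCOR) multiview extension, with regularizers that they interpret as Bayesian priors. Their cross-language experiments use many components and more features than samples. There, retrieval between two languages improves when other languages join the training, and with many languages the regularized methods perform best.

These observations raise a question that no convergence theorem addresses. Given the priors, the views and the sample size, how well can the shared components be recovered at all? The question is hard because the within-view covariances cannot be estimated consistently, and because priors such as group sparsity tie the components together.

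**Contributions** We answer this question for Gaussian samples, fixed $I$ and $K$, and known, independent priors that satisfy a single-view condition (Assumption 1).

• **An Exact Formula for Any Fixed Number of Components.** We compute the limiting information shared by the views. Beyond Assumption 1, the priors need not be separable, log-concave or sparse, and the numbers of features are unrestricted. The latent correlation matrix may be any known nonsingular one.

• **The Optimal Accuracy.** The same formula bounds the accuracy of every method, including the global solution of structured SUMCOR. The posterior mean attains the bound given arbitrarily weak side information. We make no claim about efficient algorithms.

• **A Method for Matrix Order Parameters.** The proof decouples the views along a path that is monotone in the positive semidefinite order. It allows multiple fixed points and discontinuous phase transitions.

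## II. BACKGROUND

### A. Structured GCCA and Its Statistical Model

Given views $X_i\in\mathbb R^{L\times M_i}$, structured SUMCOR [1] is, up to scaling,

$$\min_{\{Q_i\}}\ \sum_{i<j}\tfrac12\|X_iQ_i-X_jQ_j\|_F^2+\sum_i\lambda_ir_i(Q_i)\quad\text{s.t. } Q_i^TX_i^TX_iQ_i=L\,\mathbf I_K. \tag{1}$$

Let $n=IK$, and let $R\succ0$ be an $n\times n$ matrix whose $K\times K$ diagonal blocks equal $\mathbf I$. For each view, independently draw $(\Sigma_i,Q_i)$ with $Q_i^T\Sigma_iQ_i=\mathbf I$ from a prior that may depend on $L$. Independently draw $G=[G_1,\dots,G_I]\in\mathbb R^{L\times n}$ with i.i.d. $\mathcal N(0,R)$ rows. We observe

$$X_i=G_iQ_i^T\Sigma_i+E_i, \tag{2}$$

where the noise $E_i$ has i.i.d. $\mathcal N(0,\Sigma_i-\Sigma_iQ_iQ_i^T\Sigma_i)$ rows. Thus view $i$ has covariance $\Sigma_i$, we have $X_iQ_i=G_i$, and the $G_i$ carry all dependence between views. This is the usual model of sparse CCA [2], with $I$ views. Only one property of it is needed.

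**Definition 1** *A view is a pair $(G_i,X_i)$, where $G_i$ is a standard Gaussian $L\times K$ matrix and $X_i$ lies in a standard Borel space with a measurable action of $SO(L)$, such that $(OG_i,OX_i)$ has the law of $(G_i,X_i)$ for every rotation $O$.*

Given $G$, the $X_i$ are drawn independently from their conditional laws. Write $X=(X_1,\dots,X_I)$. The information density $\imath(X_1;\dots;X_I)$ is the log-likelihood ratio of the joint law against the product $\mathbb P_0$ of its marginals, evaluated at the sample. All limits are as $L\to\infty$ with $I,K,R$ fixed. The letter $W$ denotes an independent standard Gaussian matrix, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### B. Single-View Curves

For $0\preceq A\prec\mathbf I$, a *label of strength $A$* is $U=G_iA^{1/2}+W(\mathbf I-A)^{1/2}$.

**Assumption 1** *For every $i$ and every such $A$, $\imath(X_i;U)/L$ converges in probability to a constant $J_i(A)$.*

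We call $J_i$ the *curve* of view $i$. In model (2), it describes a supervised regression of $U$ on $X_i$.

For symmetric matrices $A\prec\mathbf I$ and $0\preceq Y\preceq\mathbf I$ of equal size, put

$$c(A,Y)=-\tfrac12\log\det(\mathbf I-AY),\qquad F(A,Y)=Y(\mathbf I-AY)^{-1},\qquad N(A,Y)=A(\mathbf I-YA)^{-1}.$$

Then $F=2\nabla_Ac$ and $N=2\nabla_Yc$. With $V=\mathbf I-A$ and $P=V^{-1}$, also put

$$C(A,Y)=V-VF(A,Y)V. \tag{3}$$

For $Y\prec\mathbf I$, this equals $\big(P+Y(\mathbf I-Y)^{-1}\big)^{-1}$. The inverse of $Y\mapsto C$ is

$$Y=F(\mathbf I+AF)^{-1},\qquad F=P-PCP. \tag{4}$$

It is continuous on $0\preceq C\preceq V$, since $\mathbf I+F^{1/2}AF^{1/2}=(\mathbf I-F^{1/2}VF^{1/2})+F\succ0$. By continuity, $Y\mapsto C$ is a bijection from $\{0\preceq Y\preceq\mathbf I\}$ to $\{0\preceq C\preceq V\}$ that reverses order in both directions. In particular, $Y\preceq Y'$ if and only if $F(A,Y)\preceq F(A,Y')$.

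A view that is itself a label of strength $Y$ has curve $c(\cdot,Y)$. The *response* $\mathcal Y_i(A)$ is the strength that matches the slope of $J_i$ at $A$. It is the unique $0\preceq Y\preceq\mathbf I$ with

$$\lim_{h\downarrow0}\frac{J_i(A+hD)-J_i(A)}h=\tfrac12\langle F(A,Y),D\rangle\quad\text{for all }D\succeq0. \tag{5}$$

Its existence is part of Theorem 1.

### C. Challenges and Prior Art

Minimax and estimation rates are available for sparse CCA and its multiview extension [2], [3], but they do not give the limiting accuracy. Exact results for two views include the phase transition of plain CCA [4], optimal spectral thresholds [5] and the Bayes optimality of ridge CCA [6]. Sharp multiview spectral thresholds are known for spiked Wigner models [7].

For structured priors, exact formulas are known in regression with i.i.d. designs [8]. Reeves [9] conjectured that in tree networks of orthogonally invariant matrices, the information is determined by the behavior of each part under Gaussian noise. His conjecture extends predictions in [10] and builds on the expectation-consistent free energy of [11]. It uses one scalar parameter per hidden vector. The functional below is a matrix analogue of that free energy, and its general form is due to those works. Variational formulas have also been obtained for orthogonally invariant spin glasses without a planted signal [12].

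With $K$ components, one rotation acts on $K$ hidden vectors at once. The parameters become matrices that need not commute or be comparable. Like [13], we study subsequential limits through a differential relation. Here the relation comes from rotational symmetry, as in [14], and we solve it by monotone iteration.

## III. MAIN RESULTS

### A. First Attempt: One Component at a Time

One might hope to treat each combination $G_ia$, $a\in\mathbb R^K$, as a separate one-component problem. This fails even for $K=2$. Section V-C constructs a view that is exactly independent of $G_ia$ for every $a$. All its one-component curves vanish, as they do for pure noise. Yet three such views can share more than $0.16L$ nats of information. The formula must therefore involve the full matrix curves.

### B. The Matrix Formula

Let $\mathbb Y$ be the set of matrices $Y=\mathrm{diag}(Y_1,\dots,Y_I)$ with $K\times K$ blocks $0\preceq Y_i\preceq\mathbf I$. Let the subscript $-i$ denote deletion of block $i$, and define

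$$A_i(Y)=R_{i,-i}\,F(\mathbf I-R_{-i,-i},Y_{-i})\,R_{-i,i}. \tag{6}$$

If each other view $j$ were a label of strength $Y_j$, they would together give view $i$ a label of strength $A_i(Y)$. Consider the fixed-point equation

$$Y_i=\mathcal Y_i\big(A_i(Y)\big),\qquad i=1,\dots,I, \tag{7}$$

and the functional

$$\mathcal B(Y)=-\tfrac12\log\det\big(\mathbf I+(R-\mathbf I)Y\big)+\sum_{i=1}^I\Big[J_i\big(A_i(Y)\big)-c\big(A_i(Y),Y_i\big)\Big]. \tag{8}$$

**Theorem 1** *Fix $I$, $K$ and $R\succ0$, and let the views satisfy Definition 1 and Assumption 1. Then the responses exist, and*

$$\frac1L\,\imath(X_1;\dots;X_I)\ \longrightarrow\ \Phi=\max\{\mathcal B(Y):\ Y\in\mathbb Y\text{ solves (7)}\}$$

*in probability and in $L^1$. There is a maximizer $Y^\star$ such that $Y\preceq Y^\star$ for every maximizer $Y$.*

**Theorem 2** *Under the same assumptions, let $C^\star=C(\mathbf I-R,Y^\star)$.*

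*(a) The posterior mean $\hat G=\mathbb E[G\mid X,\sqrt\epsilon\,G+W]$ satisfies*

$$\lim_{\epsilon\downarrow0}\limsup_{L\to\infty}\Big\|\tfrac1L\mathbb E\,(G-\hat G)^T(G-\hat G)-C^\star\Big\|=0.$$

*(b) Every $L\times K$ matrix $\tilde G_i$ with orthonormal columns that is computed from $X$ satisfies*

$$\limsup_{L\to\infty}\tfrac1L\mathbb E\|\tilde G_i^TG_i\|_F^2\le K-\mathrm{Tr}(C^\star_{ii}).$$

Part (b) applies to the normalized output of (1), with any regularizer and any solver. By (a), an orthonormal basis for the columns of $\hat G_i$ attains the bound in the same double limit. The side information serves to break symmetries such as the global sign. Equation (7) describes exactly how an extra language helps: it acts on view $i$ only through the label strength $A_i$.

The freedom in $K$ also accommodates partially aligned corpora. Split the samples into $m$ equal groups, each with its own correlation matrix, and place the groups side by side. This gives an instance with $L/m$ samples and $mK$ components. Both theorems apply whenever the rearranged views satisfy Assumption 1.

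## IV. ANALYSIS

We embed the problem in a family indexed by

$$\mathcal D=\{A\in\mathbb R^{n\times n}\text{ symmetric}:\ A\prec\mathbf I,\ A_{ii}\succeq0\ \ \forall i\}.$$

The diagonal blocks of $A$ are label strengths, and the other blocks couple the views. The original problem is $A=\mathbf I-R$.

**Definition 2** *A continuous $f:\mathcal D\to\mathbb R$ is admissible if $f(A)=\sum_iJ_i(A_{ii})$ for block-diagonal $A$, and there is a map $Y^+:\mathcal D\to\mathbb Y$ with the following properties.*

- *(R1) If $A\preceq A'$, then $Y^+(A)\preceq Y^+(A')$.*
- *(R2) If $A_k\to A$, then every limit point of $Y^+(A_k)$ is $\preceq Y^+(A)$.*
- *(R3) Uniformly on compact sets, $f(A')\ge f(A)+\frac12\langle F(A,Y^+(A)),A'-A\rangle-O(\|A'-A\|^2)$.*

By (R1) and (R2), $Y^+$ is continuous along decreasing sequences. By (R3), $f$ is locally Lipschitz. Applying (R3) at both $A$ and $A+hD$ gives

$$\lim_{h\downarrow0}\frac{f(A+hD)-f(A)}h=\tfrac12\langle F(A,Y^+(A)),D\rangle,\qquad D\succeq0. \tag{9}$$

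Hence the responses exist once an admissible function does, and $Y^+(A)=\mathrm{diag}(\mathcal Y_i(A_{ii}))$ for block-diagonal $A$.

**Proposition 1** *Under the assumptions of Theorem 1, every subsequence has a further subsequence along which $\imath(X_1;\dots;X_I)/L$ converges in distribution to $f(\mathbf I-R)$, where $f$ is a random function that is almost surely admissible.*

The proof is in the Appendix. We now show that there is only one admissible function. The main tool is a path that gradually trades coupling for labels.

For an $n\times n$ matrix $M$ and $t\in[0,1]$, let $M_t$ be $M$ with its off-diagonal blocks multiplied by $t$. For $A\prec\mathbf I$, $Y\in\mathbb Y$ and $N=N(A,Y)$, define

$$H_t(A,Y)=N_t(\mathbf I+YN_t)^{-1},\qquad\text{so that}\qquad N\big(H_t(A,Y),Y\big)=N_t. \tag{10}$$

**Lemma 1** *The map $H$ is well defined and smooth. It is nondecreasing in $A$ and in $Y$, and $H_t(A+s\mathbf I,Y)\succeq H_t(A,Y)+s\mathbf I$ whenever $s\ge0$ and $A+s\mathbf I\prec\mathbf I$. If $A\in\mathcal D$, then $H_t(A,Y)\in\mathcal D$. Finally, $H_1(A,Y)=A$ and $H_0(\mathbf I-R,Y)=\mathrm{diag}(A_i(Y))$.*

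*Proof:* Let $\varepsilon=\mathbf I$ with probability $t$. Otherwise, let $\varepsilon$ multiply the $I$ blocks by independent uniform signs. Then $M_t=\mathbb E[\varepsilon M\varepsilon]$, so $M\mapsto M_t$ preserves positive definiteness. Since variances are positive semidefinite,

$$(MDM^T)_t\succeq M_tDM_t^T\quad\text{for block-diagonal }D\succeq0. \tag{11}$$

The matrix $\mathbf I+Y^{1/2}N_tY^{1/2}=\big((\mathbf I-Y^{1/2}AY^{1/2})^{-1}\big)_t$ is positive definite. Thus (10) is well defined and smooth.

Put $E=\mathbf I+NY$. Then $dN=E\,dA\,E^T+N\,dY\,N$. Differentiating the second identity of (10) at fixed $t$ gives

$$E_t\,dH\,E_t^T=(E\,dA\,E^T)_t+(N\,dY\,N)_t-N_t\,dY\,N_t.$$

By (11), $dH\succeq0$ when $dA,dY\succeq0$, and $dH\succeq\mathbf I$ when $dA=\mathbf I$ and $dY=0$. This proves the monotonicity claims. They imply

$$A_t=H_t(A,0)\preceq H_t(A,Y)\preceq H_t(A,\mathbf I)=\mathbf I-\big[((\mathbf I-A)^{-1})_t\big]^{-1}\prec\mathbf I,$$

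so $\mathcal D$ is preserved.

The case $t=1$ is immediate. For $A=\mathbf I-R$, a Schur complement gives $c(A,Y)=c(A_{-i,-i},Y_{-i})+c(A_i(Y),Y_i)$. Differentiating in $Y_i$ yields $N_{ii}=N(A_i(Y),Y_i)$, which is the claim for $t=0$. ∎

Fix an admissible $f$. Writing $H=H_t(A,Y)$, define

$$\mathcal B_{t,A}(Y)=c(A,Y)+f(H)-c(H,Y),\qquad \mathcal T_{t,A}(Y)=Y^+(H).$$

The map $\mathcal T_{t,A}$ is nondecreasing. At $t=1$, the functional is identically $f(A)$. At $t=0$ and $A=\mathbf I-R$, it is (8), and the fixed points of $\mathcal T_{t,A}$ are the solutions of (7).

**Lemma 2** *Fix $(t,A)$ and drop these subscripts. If $Y\preceq\mathcal T(Y)$ or $Y\succeq\mathcal T(Y)$, then some fixed point $Y'$ of $\mathcal T$ has $\mathcal B(Y')\ge\mathcal B(Y)$.*

*Proof:* Let $Y(s)=Y+s(\mathcal T(Y)-Y)$ and $H=H_t(A,Y(s))$ for $s\in[0,1]$. The function $\mathcal B(Y(s))$ is Lipschitz. By (R3) and (10), its derivative is almost everywhere at least

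$$\tfrac12\big\langle F(H,\mathcal T(Y(s)))-F(H,Y(s)),\dot H\big\rangle+\tfrac12\langle N-N_t,\dot Y\rangle.$$

The second term vanishes because $\dot Y$ is block diagonal. If $Y\preceq\mathcal T(Y)$, then $\mathcal T(Y(s))\succeq\mathcal T(Y)\succeq Y(s)$ and $\dot H\succeq0$, so the first term is nonnegative. In the other case, both factors change sign. Hence $\mathcal B(\mathcal T(Y))\ge\mathcal B(Y)$ in both cases.

If $Y\succeq\mathcal T(Y)$, the iterates of $\mathcal T$ decrease. Their limit is a fixed point, because $Y^+$ is continuous along decreasing sequences.

If $Y\preceq\mathcal T(Y)$, consider all $Y'$ with $Y'\preceq\mathcal T(Y')$ and $\mathcal B(Y')\ge\mathcal B(Y)$. This set is compact by (R2), and $\mathcal T$ maps it into itself. An element of largest trace is a fixed point. ∎

**Proposition 2** *Let $f$ be admissible and $A\in\mathcal D$. Then $f(A)$ is the maximum of $\mathcal B_{0,A}$ over the fixed points of $\mathcal T_{0,A}$, and $Y^+(A)$ is the greatest maximizer.*

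*Proof:* Define

$$v(t,A)=\max\{\mathcal B_{t,A}(Y):\ Y\in\mathbb Y,\ Y\preceq\mathcal T_{t,A}(Y)\}.$$

The feasible set is compact and contains $0$. By Lemma 2, the maximum is attained at a fixed point, and $v(t,A)\ge\mathcal B_{t,A}(Y)$ whenever $Y$ is comparable with $\mathcal T_{t,A}(Y)$. Also, $v(1,A)=f(A)$.

Work on a compact subset of $\mathcal D$, and let $\kappa\ge1$ bound $\|\partial_tH\|$ there. Let $Y$ be an optimal fixed point at $(t,A)$, and suppose that

$$A'-A\succeq\kappa|t'-t|\,\mathbf I\qquad\text{or}\qquad A-A'\succeq\kappa|t'-t|\,\mathbf I. \tag{12}$$

By Lemma 1, $H'=H_{t'}(A',Y)$ is comparable with $H=H_t(A,Y)$. Therefore $\mathcal T_{t',A'}(Y)=Y^+(H')$ is comparable with $Y^+(H)=Y$, and so $v(t',A')\ge\mathcal B_{t',A'}(Y)$. Since $Y^+(H)=Y$, property (R3) also gives

$$f(H')-c(H',Y)\ge f(H)-c(H,Y)-O(\|H'-H\|^2).$$

Under (12), $\|H'-H\|=O(\|A'-A\|)$. Consequently,

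$$v(t',A')\ge v(t,A)+\tfrac12\langle F(A,Y),A'-A\rangle-O(\|A'-A\|^2). \tag{13}$$

*Interior points.* Relation (12) is symmetric. Any two nearby points $(t,A)$ and $(t',A')$ are both related to $(t,A+\delta\mathbf I)$, where $\delta=\|A'-A\|+\kappa|t'-t|$. Thus $v$ is locally Lipschitz. At a point of differentiability, (13) holds on an open cone of directions and on its negative. This forces $\partial_tv=0$. By Rademacher's theorem, $v$ does not depend on $t$. Hence $v(0,A)=f(A)$ in the interior of $\mathcal D$.

*General points.* Choose interior differentiability points $A_k\succ A$ of $f$ that decrease to $A$. Let $Y_k$ be an optimal fixed point at $(0,A_k)$. Using (13) with $t=t'=0$, and then (9),

$$F(A_k,Y_k)=2\nabla f(A_k)=F(A_k,Y^+(A_k)).$$

So $Y_k=Y^+(A_k)$ decreases to $Y^+(A)$, and $H_0(A_k,Y_k)$ decreases as well. In the limit, $Y^+(A)$ is a fixed point of $\mathcal T_{0,A}$ with value $f(A)$.

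Conversely, let $Y$ be any optimal fixed point at $(0,A)$. For $D\succ0$, (13) gives

$$f(A+hD)\ge v(0,A)+\tfrac h2\langle F(A,Y),D\rangle-O(h^2).$$

Letting $h\downarrow0$ shows $v(0,A)\le f(A)$, so equality holds. Comparison with (9) then gives $F(A,Y)\preceq F(A,Y^+(A))$, that is, $Y\preceq Y^+(A)$. ∎

*Proof of Theorem 1:* Since $H_0$ is block diagonal, $\mathcal B_{0,A}$ and $\mathcal T_{0,A}$ depend only on the curves. Proposition 2 therefore shows that the admissible function is unique, that $f(\mathbf I-R)=\Phi$, and that $Y^\star=Y^+(\mathbf I-R)$. Proposition 1 gives convergence in probability. Fact (F2) of the Appendix gives convergence in $L^1$. ∎

Theorem 2 is proved at the end of the Appendix.

## V. STRUCTURED PRIORS

We now verify Assumption 1 and compute the curves in several cases. The view index is dropped.

**Lemma 3** *Let $(G,X)$ be a view and let $\|G'-G\|_F^2=o_P(L)$. Build $U'$ from $G'$ as $U$ is built from $G$, with the same $W$. Then*

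$$\tfrac1L\imath(X;U)=\tfrac K2\log(2\pi e)+\tfrac1L\log p(U'\mid X)+o_P(1).$$

*If $G'$ is Gaussian given $X$, this equals $-\frac1{2L}\log\det\mathrm{Cov}(U'\mid X)+o_P(1)$.*

*Proof:* For a suitable $\delta_L\to0$, the event

$$\|G-G'\|_F^2\le\delta_LL,\qquad\|U-GA^{1/2}\|_F^2\le2KL$$

has probability tending to one. With high probability it therefore has posterior mass at least $1/2$ given $(X,U)$, so it carries half of the integral over $(G,G')$ that defines $p(U\mid X)$. On this event, the Gaussian integrands for $U$ and $U'$ differ by a factor $e^{o(L)}$. Hence $p(U\mid X)\le e^{o(L)}p(U'\mid X)$ with high probability, and the reverse bound is symmetric. The law of large numbers for Gaussian log-densities finishes the proof. ∎

In the next two subsections, $M/L\to\alpha\in(0,\infty)$ and

$$Q=Q_0(Q_0^T\Sigma Q_0)^{-1/2},$$

where $Q_0$ is independent of the possibly random $\Sigma\succ0$. This normalization preserves zero rows. In both cases $Q_0^T\Sigma Q_0\to\mathbf I$ in probability. On the negligible event that it is singular, any valid $Q$ may be used.

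### A. Ridge and Smoothness Priors

Let $Q_0$ have independent $\mathcal N(0,S/M)$ columns for a deterministic $S$. Suppose that $S^{1/2}\Sigma S^{1/2}$ has uniformly bounded norm, and that its spectral distribution converges in probability to a deterministic law of mean one. Then $XSX^T/M$ has a limiting spectral law $\mu$ and has bounded norm with high probability [15]. Lemma 3 with $G'=XQ_0$ gives Assumption 1, with

$$J_{\rm ridge}(A)=-\tfrac12\int\log\det\big(\mathbf I+(\lambda-1)A\big)\,\mu(d\lambda). \tag{14}$$

### B. Priors with Independent Rows

Let $\sqrt M\,Q_0$ have i.i.d. rows distributed as a vector $a\in\mathbb R^K$ with $\mathbb Eaa^T=\mathbf I$. An atom of $a$ at zero gives group sparsity. After scaling, the densities proportional to $e^{-\|a\|_1}$ and $e^{-\|a\|_2}$ correspond to the $\ell_1$ and $\ell_{2,1}$ regularizers of [1].

Let $\Sigma$ satisfy the conditions above with $S=\mathbf I$, and let its law be rotationally invariant. Let $\tilde\mu$ be the limiting spectral law of $X^TX/M$. Given $A$, put $Y_\lambda=\lambda A(\mathbf I-A+\lambda A)^{-1}$ and

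$$J_a(A')=\tfrac K2\log(2\pi e)-h\big(A'^{1/2}a+(\mathbf I-A')^{1/2}w\big),\qquad J_b(A')=\int c(A',Y_\lambda)\,\tilde\mu(d\lambda).$$

Here $h$ is differential entropy and $w\sim\mathcal N(0,\mathbf I_K)$. Define $\mathcal Y_a$ and $\mathcal Y_b$ by (5), noting that $J_b$ is smooth up to $A'=\mathbf I$.

**Proposition 3** *This view satisfies Assumption 1, with*

$$J(A)=J_{\rm ridge}(A)+\alpha\max\big\{J_a(Y_b)+J_b(Y_a)-c(Y_b,Y_a):\ Y_a=\mathcal Y_a(Y_b),\ Y_b=\mathcal Y_b(Y_a)\big\}.$$

*Proof:* We apply Theorem 1 in feature space. Write $X=X_0O$ and $\Sigma=O^T\Sigma_0O$, where $O$ is Haar on $SO(M)$ and is independent of $Q_0$ and of the copy $(X_0,\Sigma_0)$ of $(X,\Sigma)$. Then $O$ is independent of $(G,X)$, so revealing it does not change $\imath(X;U)$.

Let $Z$ be the orthonormal polar factor of $OQ_0$, multiplied by the square root of an independent $K\times K$ Wishart matrix with $M$ degrees of freedom. Then $Z$ is standard Gaussian and $\|Z-\sqrt M\,OQ_0\|_F^2=o_P(M)$. Apply Lemma 3 with $G'=X_0Z/\sqrt M$, and split

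$$\log p(U'\mid X_0,O)=\log p(U'\mid X_0)+\imath\big(O;(X_0,U')\big).$$

The first term is Gaussian and produces (14). In the second, $O$ and $(X_0,U')$ are conditionally independent views of $Z$, with $M$ in the role of $L$.

The view $O$ has curve $J_a$, by Lemma 3 and the law of large numbers. In the eigenbasis of $X_0^TX_0/M$, the other view gives the rows of $Z$ independent labels of strengths $Y_\lambda$. Its curve is therefore $J_b$.

We may replace $X_0$ by zero on the negligible event that $\|X_0\|^2/M$ exceeds a large constant. Then all $Y_\lambda\preceq\rho^4\mathbf I$ for some $\rho<1$. So the second view can be generated from $\rho Z+\sqrt{1-\rho^2}\,W$, with strengths $Y_\lambda/\rho^2$. Apply Theorem 1 with $R_{12}=\rho\mathbf I$, and substitute $Y_a=Y_1$ and $Y_b=\rho^2Y_2$. ∎

### C. Components That Are Visible Only Together

Let $K=2$ and let $L$ be even. Let $X$ be a uniformly random orthogonal skew-symmetric matrix, on which rotations act by conjugation. Put $G'=[g,Xg]$ with $g$ an independent standard Gaussian vector. Let $G$ be the polar factor of $G'$ times the square root of an independent Wishart matrix with $L$ degrees of freedom. Then $(G,X)$ is a view.

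Every $b_1\mathbf I+b_2X$ is $\|b\|$ times an orthogonal matrix. Hence $Ga$ is independent of $X$ for every fixed $a$. On the other hand, $\mathrm{Cov}(U'\mid X)$ has eigenvalues $1\pm\sqrt{\det A}$, each of multiplicity $L$. Lemma 3 gives

$$J(A)=-\tfrac12\log(1-\det A),\qquad\text{and so}\qquad\mathcal Y(x\mathbf I)=x\mathbf I.$$

Take three such views with $R_{ij}=\rho\mathbf I$ for $i\ne j$. At $Y=y\mathbf I$, equation (7) reads $y=2\rho^2y/(1+\rho y)$. For $\rho=0.9$ it is solved by $y=31/45$, so

$$\Phi\ge-\log\big[(1+2\rho y)(1-\rho y)^2\big]+\tfrac32\log(1-y^2)>0.16.$$

This proves the claim in Section III-A.

## VI. CONCLUSION

For Gaussian multiview data with known, independent priors satisfying Assumption 1, we computed the limiting shared information and the optimal accuracy under vanishing side information. The numbers of views and components may be any fixed integers. Each view enters through a single function of a $K\times K$ matrix, which summarizes its prior, its covariance and its dimension. This gives an exact benchmark for structured SUMCOR. Non-Gaussian samples, a growing number of components, and the question of when an efficient algorithm reaches the benchmark are not addressed here.

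## APPENDIX
## PROOFS OF PROPOSITION 1 AND THEOREM 2

For $A\in\mathcal D$, put $V=\mathbf I-A$ and $P=V^{-1}$. Let $R\succeq V$ be any matrix with identity diagonal blocks. In *experiment $(R,A)$*, the matrices $B$ and $G-B$ are independent, with i.i.d. rows of laws $\mathcal N(0,R-V)$ and $\mathcal N(0,V)$. The views are generated from $G$, and

$$\imath=\log\frac{d\mathbb P_{X\mid B}}{d\mathbb P_0}.$$

The *canonical* choice of $R$ is $R_A=V+\mathrm{diag}(A_{ii})$. For this choice, $\imath$ is the quantity in Theorem 1 when $A$ has zero diagonal blocks. When $A$ is block diagonal, $\imath$ is the sum of the single-view densities of Assumption 1.

Let $\Lambda$ be the density of $G$ given $B$ with respect to the standard Gaussian law:

$$\log\Lambda(G)=\tfrac12\|G\|_F^2-\tfrac12\mathrm{Tr}\big((G-B)P(G-B)^T\big)+\tfrac L2\log\det P.$$

We use two standard facts.

- **(F1)** If two sequences of laws are mutually contiguous, their log-likelihood ratio is bounded in probability under both [16]. Their log-densities against a common reference, divided by $L$, thus have the same constant limits in probability. Contiguity is preserved by passing through a common channel.
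- **(F2)** The variables $\imath/L$ are uniformly integrable. Indeed, $\mathbb Ee^{-\imath}\le1$, and data processing for Rényi divergence gives $\mathbb Ee^{\delta\imath}\le\mathbb E\Lambda(G)^\delta=e^{O(L)}$ for small $\delta>0$.

**Step 1: Removing the Gram matrices.** Write $G_i=\Theta_i\Gamma_i^{1/2}$ with $\Gamma_i=G_i^TG_i/L$. Modify view $i$ by replacing $\Gamma_i$ with an independent copy before generating $X_i$. This does not change $\mathbb P_0$.

Consider a matrix with i.i.d. nondegenerate Gaussian rows that contains some of the $G_i$ as blocks, such as $G$ or $[G_i,U]$. Before and after resampling, its law is rotationally invariant and so is determined by the law of its Gram matrix. Use as coordinates the $\Gamma_i$ and the remaining normalized inner products, with each $G_i$ replaced by $\Theta_i$.

By the Wishart density and Scheffé's lemma, the fluctuations of these coordinates at scale $L^{-1/2}$ converge in total variation to a nondegenerate Gaussian. After resampling, they converge to a product of its marginals. The two laws are thus mutually contiguous. By (F1), the modification preserves Assumption 1 and any constant limit of $\imath/L$.

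We work with the modified views from now on. This suffices for Proposition 1, because Proposition 2 shows that the limit obtained for them is constant.

**Step 2: Concentration given a template.** Let $\mu_i$ be the single-view posterior law of $\Theta_i$ given $X_i$. Then $e^\imath$ is the integral of $\Lambda$ with independent $\Theta_i\sim\mu_i$ and independent Wishart factors. We may therefore replace $X_i$ by $\mu_i$.

Fix a frame $\Theta_0$, and let $O_i$ be uniform among the rotations with $O_i\Theta_0=\Theta_i$. Call $\nu_i=O_i^{-1}\mu_i$ the *template*. By Definition 1, the law of $(O_i,\nu_i)$ is unchanged when $O_i$ is multiplied on the left by a rotation. Hence $\nu_i$ is independent of $O_i$. In every experiment, we can thus draw $\nu=(\nu_i)$ independently of $(G,B)$, draw the $O_i$ given $G$, and output $\mu_i=O_i\nu_i$.

Let $\tilde\imath=\log\int\Lambda(\Theta)\prod_i\mu_i(d\Theta_i)$. The event $\max_i\|\Gamma_i-\mathbf I\|\le L^{-1/4}$ fails with probability $O(e^{-c\sqrt L})$. So, except with probability $o(1/L)$, it has mass at least $1/2$ under both the posterior and the integrating measure, and $\|B\|_F^2\le2nL$. On this event, replacing $G$ by $\Theta$ changes $\log\Lambda$ by $O(L^{3/4})$. Therefore $\imath-\tilde\imath=O(L^{3/4})$, except with probability $o(1/L)$.

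For such $B$ and for $A$ in a compact set, $\tilde\imath/L$ is bounded and Lipschitz in $A$, in $B/\sqrt L$, and in the $O_i$ with the operator norm. The constants do not depend on $L$ or $\nu$. Given $(G,B,\nu)$, the $O_i$ are independent and uniform on cosets of $SO(L-K)$. Concentration of Haar measure [17] shows that $\tilde\imath/L$ is within $\delta$ of its conditional mean, except with probability $O(e^{-cL\delta^2})$.

This mean depends on $(G,B)$ only through the Gram matrix of $[\Theta,B]/\sqrt L$. The dependence is equicontinuous. Indeed, configurations with close Gram matrices are close after a common rotation, and close frames differ by a rotation close to $\mathbf I$.

Let $f_L(A;\nu)$ be this mean at the population Gram matrix of the canonical experiment. The functions $f_L(\cdot;\nu)$ are uniformly bounded and equicontinuous on compact subsets of $\mathcal D$. In the canonical experiment,

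$$\mathbb P\big(|\imath/L-f_L(A;\nu)|>\delta\big)=o(1/L)\quad\text{for every }\delta>0. \tag{15}$$

**Step 3: Selecting a limit.** By the Arzelà–Ascoli theorem, the laws of $f_L(\cdot;\nu)$ converge along a subsequence, for the topology of locally uniform convergence. By (15), it suffices to show that every $f$ in the support of the limit law is admissible. Assumption 1 gives the required values at block-diagonal $A$.

Fix such an $f$. By shrinking its neighborhoods slowly, we obtain events that depend only on $\nu$, have probability at least $1/L$, and on which $f_L\to f$. Condition on these events.

The law of $(G,B)$ is unchanged, and the channel from $G$ to $X$ still commutes with separate rotations of the views. Keep $\mathbb P_0$ as the reference measure. Conditioning adds to $\imath$ a term $\xi$ with $\xi\le\log L$ and $\mathbb Ee^{-\xi}\le1$, and it preserves (F2). By (15), in each canonical experiment,

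$$\imath/L\to f(A)\quad\text{in probability and in }L^1. \tag{16}$$

**Step 4: The choice of $R$ is irrelevant.** Let $A$ be interior, so that $R_A\succ V$. We claim that (16) holds for every $R\succ V$.

Condition on $B$, and rotate all views so that $B$ is supported on its first $n$ rows. For each $i$, apply to $(B_i,G_i,X_i)$ a further rotation of the first $n+1$ coordinates, taking $B_i$ to $(B_i^TB_i)^{1/2}$ padded with zero rows. These maps preserve $\mathbb P_0$.

The new $G$ is Gaussian. Its rows beyond the first $n+1$ are i.i.d. $\mathcal N(0,V)$ and independent of the others. The first $n+1$ rows have a covariance with the same extreme eigenvalues as $V$. Their mean is within $O_P(1)$ of the matrix with blocks $(LA_{ii})^{1/2}$, padded with zeros.

Take as reference the law with this last mean and i.i.d. $\mathcal N(0,V)$ noise rows. Along any sequence of $B$ with bounded deviations, the law of the new $G$ is mutually contiguous with the reference. The reference does not depend on $R$. By (F1), the limit (16) passes from the canonical experiment to the reference, and from there to experiment $(R,A)$.

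**Step 5: The posterior covariance.** Fix $R$. For $P\succ R^{-1}$, experiment $(R,A)$ is realized by observing $U=G(P-R^{-1})^{1/2}+W$ and setting $B=\mathbb E[G\mid U]$. By the chain rule,

$$\Psi_L(P)=\log\det P-\tfrac2L\mathbb E\imath$$

equals $2/L$ times the conditional mutual information of $G$ and $U$ given $X$, up to a term independent of $P$.

We use the matrix I-MMSE theorem [18], [19]: mutual information in a Gaussian channel is concave in the matrix signal-to-noise ratio, and its gradient is half the error covariance of the posterior mean. Thus $\Psi_L$ is concave, with gradient

$$C_L=\tfrac1L\mathbb E\,(G-\hat G)^T(G-\hat G),\qquad\hat G=\mathbb E[G\mid X,U].$$

In the coordinate $P$, the set $\mathcal D$ is convex, and the open sets $\{P\succ R^{-1}\}$ cover its interior. Hence the limit $\Psi(P)=\log\det P-2f(A)$ is concave.

Fix an interior point where $\Psi$ is differentiable. There $C_L\to C=\nabla\Psi(P)$, and $0\preceq C\preceq V$. Write $C=C(A,Y(A))$ using (4).

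Let $a$ be a unit vector, and let $S$ be the $L\times L$ posterior covariance of $Ga$. Add the observation $U'=\sqrt h\,Ga+w$, with $w$ standard Gaussian. This changes $P$ to $P+haa^T$. By the chain rule and (16),

$$\frac2L\log\frac{p(U'\mid G)}{p(U'\mid X,U)}\to\Psi(P+haa^T)-\Psi(P)\quad\text{in }L^1.$$

The conditional expectation of the left side given $(X,U)$ has the same limit. By the Gaussian maximum-entropy bound, it is at most

$$\frac1L\log\det(\mathbf I+hS)\le\frac hL\big(\mathrm{Tr}S-\|S\|\big)+\frac1L\log(1+h\|S\|).$$

The last term tends to zero in $L^1$. Taking $h$ small shows that $(\mathrm{Tr}S-\|S\|)/L\ge a^TCa-\delta$ with probability tending to one, for every $\delta>0$. But $\mathbb E\,\mathrm{Tr}S/L\to a^TCa$. Therefore

$$\|S\|/L\to0,\qquad\mathrm{Tr}S/L\to a^TCa\qquad\text{in }L^1. \tag{17}$$

Let $G'$ and $G''$ be further independent posterior samples, and put $\Delta=G-G'$. By the first limit in (17), $(G-\hat G)^TZ/L\to0$ whenever $\|Z\|_F^2=O_P(L)$ and $Z$ is conditionally independent of $G$. Since $G^TG/L\to R$ in $L^1$, the second limit gives $\hat G^T\hat G/L\to R-C$. It follows that, in probability,

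$$\frac{\Delta^TG}L\to C,\qquad\frac{\Delta^TG'}L\to-C,\qquad\frac{\Delta^TG''}L\to0,\qquad\frac{\Delta^TB}L\to0. \tag{18}$$

Each of $G,G',G'',B$ is marginally Gaussian. These quantities therefore have bounded moments, and expectations of their products converge too.

**Step 6: $Y(A)$ is block diagonal.** Let $\Pi$ be the coordinate projector onto the block of view $i$, and write $[M,M']=MM'-M'M$.

Feed a standard Gaussian $G$ to the channel, let $\mu$ be its posterior given $X$, and draw $G'$ independently from $\mu$. The law of $(\mu,G,G')$ is invariant under rotating block $i$ of all three. Given $B$, the same triple in our experiment has density $\Lambda(G)\Lambda(G')/\int\Lambda\,d\mu$ with respect to this law.

Rotate block $i$ with a skew-symmetric generator $\Omega$. The derivative of $\log\Lambda(G)$ is

$$s_\Omega(G)=-\mathrm{Tr}\big(\Omega\,G\Pi P(G-B)^T\big).$$

The derivative of $\log\int\Lambda\,d\mu$ is the posterior mean of $s_\Omega$. Differentiation under the integral is valid because integrating out the Wishart factors leaves a smooth function on a compact manifold. Invariance now gives, for every polynomial $\phi(G,G')$,

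$$\mathbb E\Big[\partial_\Omega\phi+\phi\,\big(s_\Omega(G)+s_\Omega(G')-s_\Omega(G'')\big)\Big]=0.$$

Take $\phi=\Delta^T\Omega\Delta$, and sum over $\Omega=e_ke_l^T-e_le_k^T$ with $k<l$. We have

$$\sum_\Omega\Omega^2=-(L-1)\mathbf I,\qquad\sum_\Omega\Omega\,\mathrm{Tr}(\Omega M)=M^T-M.$$

The first term sums to $(L-1)[\Pi,\Delta^T\Delta]$. The term with $s_\Omega(G)$ sums to $\Delta^T(M-M^T)\Delta$, where $M=G\Pi P(G-B)^T$, and likewise for $G'$ and $G''$.

Divide by $L^2$ and use (18). The first term tends to $2[\Pi,C]$. The terms with $G$ and $G'$ each tend to $C[\Pi,P]C$, and the term with $G''$ tends to zero. Hence

$$[\Pi,C]=-C[\Pi,P]C.$$

For $F=P-PCP$, this yields $[\Pi,F]=(\mathbf I-PC)[\Pi,P](\mathbf I-CP)=F[\Pi,A]F$. By (4),

$$(\mathbf I+FA)\,[\Pi,Y(A)]\,(\mathbf I+AF)=[\Pi,F]-F[\Pi,A]F=0.$$

This holds for every $i$, so $Y(A)\in\mathbb Y$.

**Step 7: Admissibility.** Let $A\preceq A'$ be interior differentiability points, and put $D=P'-P\succeq0$. Use the same $R$ for both. Passing from $P$ to $P'$ amounts to also observing $GD^{1/2}+W$. The best linear correction of $\hat G$ that treats all rows alike has normalized error covariance $C_L(\mathbf I+DC_L)^{-1}$. The posterior mean does at least as well, so

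$$C(A',Y(A'))\preceq C(\mathbf I+DC)^{-1}=C(A',Y(A)).$$

Hence $Y(A)\preceq Y(A')$. This is a matrix form of the monotonicity behind Costa's entropy power inequality [20].

For any $A\in\mathcal D$, define $Y^+(A)$ as the limit of $Y(A')$ as $A'\to A$ through differentiability points $A'\succ A$. The limit exists along decreasing sequences, and monotonicity forces the same limit along all others. Property (R1) is inherited. If $A_k\to A$, then $A_k\prec A'$ eventually for each such $A'$, which gives (R2).

Finally, $C(A,Y^+(A))$ is a limit of gradients of the concave function $\Psi$, so it is a supergradient. Since $dA=V\,dP\,V$, the supergradient inequality in the coordinate $A$ is (R3). Thus $f$ is admissible, and Proposition 1 is proved. ∎

*Proof of Theorem 2:* The admissible function is unique, so (16) holds without the conditioning of Step 3. By Step 4, it holds in experiment $(R,A)$ whenever $P\succ R^{-1}$. The rows of $[G,B]$ are then nondegenerate, so Step 1 transfers the limit to the original views. As in Step 5, their error covariances converge to $C(A,Y(A))$ at differentiability points.

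Place $R^{-1}+\epsilon\mathbf I$ between two such points, both $\succ R^{-1}$ and both tending to $R^{-1}$ as $\epsilon\downarrow0$. The error covariance is monotone in $P$, and both bounds tend to $C(\mathbf I-R,Y^+(\mathbf I-R))=C^\star$. This proves (a).

For (b), estimate $G_i$ by $\tilde G_i\tilde G_i^T(G_i+W_i/\sqrt\epsilon)$, which uses only $X$ and the side information. Its mean squared error is

$$LK-\mathbb E\|\tilde G_i^TG_i\|_F^2+K^2/\epsilon.$$

This is at least the error of the posterior mean. Divide by $L$, let $L\to\infty$ and then $\epsilon\downarrow0$, and apply (a). ∎
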